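# When Is Mean Pooling Bayesian? Sharp Width and Memory Laws for In-Context Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayes predictor for an exchangeable prompt ignores the order of the examples, so it is natural to compute it by averaging features. This paper determines what that choice costs. Consider a regular mixture of regression families of dimension at most $d$. At large context length $k$, the smallest Bayes Gap of uniform attention with $m$ features is of order $\tau(m)/k$, up to a shift of $m$ by $2d+1$. Here $\tau$ is the eigenvalue tail of an explicit operator built from the scores of the tasks. The Posterior Variance is also of order $1/k$, so longer prompts do not make this gap negligible. One attention layer of bounded width, uniform or softmax, can be Bayes-optimal if and only if the tasks span a finite-dimensional function space. If the score operator has rank $r$, a sum that is Bayes-optimal in probability needs exactly $k^{(r+d)/2+o(1)}$ states, with no regularity assumed of the encoder or decoder. This is a quantitative Pitman–Koopman–Darmois theorem for approximate sufficiency. In contrast, two uniform-attention layers of total width $3d+1$ are always Bayes-optimal. We also give a finite-sample separation: on a mixture of $T$ sinusoid families, one layer needs memory about $\min(T,k)$ to reach the Bayes rate, while two layers need polylogarithmic memory.

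## 1 Introduction

In-context learning (ICL) is often explained as Bayesian inference over a latent task (Xie et al., 2022). Wakayama and Suzuki (2025) develop this view for mixtures of task types. They split the risk into the Posterior Variance, which no predictor avoids, and the Bayes Gap, which is the excess over the Bayes predictor. Since the Bayes predictor is symmetric in the examples, they study uniform attention, which averages $m$ features over the prompt and decodes the average. Under a Hölder condition they bound its approximation error by $m^{-2\alpha/d_{\mathrm{eff}}}$. Under a separation condition they show that the Bayes predictor identifies the task type exponentially fast.

These results suggest that a pooled model behaves, after a few examples, like the best algorithm for the true family. For that conclusion the Bayes Gap must be small *relative to the Posterior Variance*, which itself tends to zero. An approximation bound that does not depend on $k$ cannot decide this.

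We show that there is an obstruction. A pooled model encodes each example before it knows the task. It must therefore retain the information relevant to every task, including those that the prompt has ruled out. Our contributions are as follows.

1. **Determine the Bayes Gap at each width (Theorem 3.1).** We prove upper and lower bounds of the form $\tau(m)/k$ for every regular mixture. They characterize when one attention layer can be Bayes-optimal (Corollary 3.2).

2. **Find the exact memory of a Bayes-optimal sum (Theorem 3.3).** It is $\frac{r+d}{2}\log k$ to first order. The rank $r$ can grow linearly with the number of task types, and it is infinite for a single tanh neuron.

3. **Show that a second layer removes the obstruction (Theorem 3.4).** Total width $3d+1$ suffices, whatever the rank and the number of types.

4. **Quantify the loss at finite context length (Theorem 3.5).** For $T$ sinusoid families, the optimal risk of one layer with memory $b$ is $1/k+\min(1,T/k)/b$, up to subpolynomial factors.

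The lower bounds hold for every choice of weights, so no amount of pretraining avoids them.

Section 2 defines the model. Section 3 states the results, Section 4 works out examples, and Section 5 concludes. All proofs are in the Appendix.

**Related Work**

*(A) Expressiveness of pooling and attention.* Mean pooling underlies Deep Sets (Zaheer et al., 2017) and conditional neural processes (Garnelo et al., 2018). Wagstaff et al. (2019) and Syed et al. (2026) bound the width needed for universality. Young (2026) studies which neural processes can represent Gaussian-process posteriors, and Wehenkel et al. (2026) connect exact mean-pool sufficiency with exponential families. Ma et al. (2025) show that sufficiently large three-layer Transformers approximate the Bayes predictor. Lower bounds for one attention layer usually come from communication between a few parties (Peng et al., 2024; Sanford et al., 2024). Splitting an i.i.d. prompt into a few long pieces gives no strong bound, because each party can send its own estimate of the task.

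*(B) Sufficiency and memory.* Darmois (1935), Koopman (1936) and Pitman (1936) showed that regular, exactly sufficient statistics of bounded dimension force an exponential family. For approximate sufficiency this rigidity disappears: a rounded efficient estimator has about $k^{d/2}$ values (see Hayashi and Tan, 2018). We show that it returns when the statistic is a sum. For moment estimators, it is classical that efficiency requires the moments to span the score (Hansen, 1982; Carrasco and Florens, 2014). Our lower bounds also cover arbitrary decoders and features that change with $k$. Huggins et al. (2017) construct approximate additive sufficient statistics for generalized linear models. Our pooling model is close to the symmetric streaming model of Feldman et al. (2010).

Two of our lemmas use earlier ideas. Lemma A.4 accumulates information over time scales, as Braverman, Garg and Woodruff (2020) do for the coin problem. Lemma A.7 follows Barnes, Han and Özgür (2020) in bounding Fisher information by message length.

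## 2 Problem Setup

### 2.1 Mixture of Regression Types

**Definition 2.1 (Prompt-generating process).** Draw a type $I\in\{1,\dots,T\}$ with positive probabilities. Given $I=i$, draw $\theta\in\Theta_i$ from a continuous density that is positive in the interior. Each $\Theta_i$ is a compact convex body or a flat torus of dimension $d_i\ge1$. Given $\theta$, draw i.i.d. examples $z_t=(x_t,y_t)$, $t\le k$, with
$$x_t\sim P_X,\qquad y_t=f_\theta(x_t)+\varepsilon_t,\qquad \varepsilon_t\sim N(0,1),$$
where the noise is independent of the input. The query $x\sim P_X$ is drawn independently.

The input space is standard Borel. We regard $\theta$ as a point of the disjoint union $\Theta$ of the $\Theta_i$, and put $d=\max_i d_i$. The metric $\operatorname{dist}$ is the usual distance, capped at $1$, within a type, and equals $1$ across types. We write $P_\theta$ for the law of one example, $\mathbb P_k$ for the empirical measure, and $Pg=\int g\,dP$. Gradients are in $\theta$, and logarithms are natural.

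**Assumption 2.2 (Regular mixture).** The function $f_\theta(x)$ is jointly measurable and $C^2$ in $\theta$. It and its first two derivatives are bounded by a constant $B$. The matrix $\Sigma_\theta=\mathbb E_x[\nabla f_\theta(x)\nabla f_\theta(x)^\top]$ is invertible for every $\theta$. The map $\theta\mapsto f_\theta\in L^2(P_X)$ is injective on $\Theta$.

This assumption is in force throughout.

### 2.2 Architectures

All maps below are measurable and may depend on the prior and on $k$.

**Definition 2.3 (Attention predictors).** A *one-layer attention predictor* of width $m$ and budget $L\ge2$ is $M=\rho(A,x)$, where
$$A_j=\frac{\sum_t e^{a_j(z_t,x)}v_j(z_t,x)}{\sum_t e^{a_j(z_t,x)}},\qquad j=1,\dots,m.$$
Here $|v_j|\le1$, $|a_j|\le L$, and $\rho$ is $L$-Lipschitz in $A$. The attention is *uniform* if $a_j=0$ and $v$ ignores the query, so that $A=\mathbb P_kv$.

A *two-layer uniform-attention predictor* also computes $A'=\mathbb P_kv'(\cdot,A)$, with $|v'_j|\le1$, and outputs $\rho(A,A',x)$. Both $v'$ and $\rho$ are $L$-Lipschitz in the pooled vectors. Its width is the total dimension of $(A,A')$.

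The architecture of Wakayama and Suzuki is uniform attention with budget $O(\sqrt m)$. The one-layer class includes multi-head softmax attention with arbitrary embeddings of the examples. The next class drops continuity altogether.

**Definition 2.4 (Pooling predictors).** Let $(\mathcal S,\oplus)$ be a finite commutative monoid. A *pooling predictor* of size $\log|\mathcal S|$ is
$$M=\rho(S,x),\qquad S=\phi(z_1)\oplus\dots\oplus\phi(z_k),$$
with arbitrary $\phi$ and $\rho$. It is *additive* if $\mathcal S$ is a group. In a *query-dependent* pooling predictor, $\phi$ may also depend on $x$. In a *two-layer* pooling predictor, a second encoder may depend on the first pooled state; the decoder sees both states, and the sizes add.

Encoders may use an independent random seed for each example. In the lower bounds we treat this seed as part of the example.

**Proposition 2.5.** A one-layer attention predictor is within $1/k$, on every prompt, of a query-dependent pooling predictor of size $O(m\log(kmL))$.

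### 2.3 Risk

Let $M_{\mathrm{Bayes}}=\mathbb E[f_\theta(x)\mid z_{1:k},x]$. The risk at length $k$ splits as
$$R_k(M)=\mathbb E(M-f_\theta(x))^2=\underbrace{\mathbb E(M-M_{\mathrm{Bayes}})^2}_{\mathrm{BG}_k(M)}+\underbrace{\mathbb E(M_{\mathrm{Bayes}}-f_\theta(x))^2}_{\mathrm{PV}_k}.$$
Lemma A.2 gives $k\,\mathrm{PV}_k\to\mathbb E\,d_I$. We therefore call a sequence $(M_k)$ *Bayes-optimal* if $k\,\mathrm{BG}_k(M_k)\to0$. It is *Bayes-optimal in probability* if $\sqrt k(M_k-M_{\mathrm{Bayes}})\to0$ in probability, which is a weaker requirement.

### 2.4 Primer on the Score Spectrum

Define the score and the influence function by
$$\psi_\theta(x',y)=(y-f_\theta(x'))\nabla f_\theta(x'),\qquad g_{\theta,x}=\nabla f_\theta(x)^\top\Sigma_\theta^{-1}\psi_\theta .$$
To first order, $M_{\mathrm{Bayes}}=f_\theta(x)+\mathbb P_kg_{\theta,x}$. So the Bayes predictor averages a single feature, but that feature depends on the unknown task.

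Let $\nu=P_X\otimes\mathrm{Unif}[-1,1]$. Let $\mathcal H$ be $L^2(\nu)$ modulo constants, with covariance as the inner product. The *score operator* is
$$K=\mathbb E_{\theta,x}[g_{\theta,x}\otimes g_{\theta,x}].$$
Write $\lambda_1\ge\lambda_2\ge\cdots$ for its eigenvalues, and put
$$\tau(m)=\sum_{j>m}\lambda_j,\qquad r=\operatorname{rank}K\in\mathbb N\cup\{\infty\}.$$
For query-dependent models, let $K_x=\mathbb E_\theta[g_{\theta,x}\otimes g_{\theta,x}]$ and $\tau_{\mathrm q}(m)=\mathbb E_x\sum_{j>m}\lambda_j(K_x)$.

We have $\langle h,Kh\rangle=\mathbb E_\theta[\langle h,\psi_\theta\rangle^\top\Sigma_\theta^{-1}\langle h,\psi_\theta\rangle]$. By continuity in $\theta$, $r$ is therefore the dimension of the span in $\mathcal H$ of all coordinates of all scores. In particular $r\ge d$.

An eigenfunction with $\lambda_j>0$ satisfies $e_j=\lambda_j^{-1}\mathbb E[\langle g_{\theta,x},e_j\rangle g_{\theta,x}]$. Hence it is affine in $y$, with coefficients that are bounded functions of the input. We use that formula for all real $y$. The same holds for $K_x$.

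## 3 The Cost of Pooling

### 3.1 Bayes Gap: The Width Law

Fix budgets with $\log^3k\le L_k\le k^{o(1)}$. Let $\mathrm{BG}^*_k(m)$ be the infimum of $\mathrm{BG}_k$ over one-layer uniform-attention predictors of width $m$ and budget $L_k$.

**Theorem 3.1 (Width law).** There are constants $c>0$, depending only on $B$, and $C$, depending only on the prompt-generating process, such that for every $m\ge1$,
$$\liminf_{k\to\infty}k\,\mathrm{BG}_k^*(m)\ge c\,\tau(m),\qquad \limsup_{k\to\infty}k\,\mathrm{BG}_k^*(m+2d+1)\le C\,\tau(m).$$
The lower bound also holds for every sequence of pooling predictors of size at most $(m/2+o(1))\log k$. For query-dependent pooling of that size, it holds with $\tau_{\mathrm q}$ in place of $\tau$.

*Proof Idea.* Every $P_\theta$ contains a fixed multiple of $\nu$. A prompt therefore contains a sub-prompt of length proportional to $k$ whose law does not depend on the task. Commutativity lets us pool this sub-prompt first. The resulting state must predict the average of $g_{\theta,x}$ for all $\theta$ at once. We then show that each direction retained by a pooled state costs $\frac12\log k$ in entropy. For the upper bound, we pool the leading eigenfunctions and correct a pilot estimate.

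**Corollary 3.2 (When one layer is Bayesian).** The following are equivalent.

- (a) $r<\infty$.
- (b) The task functions span a finite-dimensional subspace of $L^2(P_X)$.
- (c) One uniform-attention layer of bounded width and budget $k^{O(1)}$ can be Bayes-optimal.
- (d) One attention layer of bounded width and budget $k^{O(1)}$ can be Bayes-optimal.
- (e) Query-dependent pooling of size $O(\log k)$ can be Bayes-optimal.

Thus one layer of bounded width is Bayesian exactly when the whole mixture lies in a linear model with finitely many fixed features. In that case, the least sufficient width of uniform attention with budget $L_k$ lies between $r$ and $r+2d+1$. Otherwise the risk at every fixed width stays a constant factor above the Bayes risk.

### 3.2 Memory: The Exact Exponent

**Theorem 3.3 (Memory law).** Every sequence of additive predictors that is Bayes-optimal in probability has sizes $b_k$ with
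$$\liminf_{k\to\infty}\frac{b_k}{\log k}\ge\frac{r+d}{2}.$$
If $r<\infty$, some such sequence has $b_k/\log k\to(r+d)/2$. For general commutative monoids, the lower bound holds with $r/2$ on the right.

*Proof Idea.* The entropy of the state splits as $H(S)=I(\theta;S)+H(S\mid\theta)$. Locating the task costs $\frac d2\log k$. Retaining the fluctuations of every score costs a further $\frac r2\log k$, even given the task. A linear hash of the rounded score sums attains the total.

The term $d$ is a maximum over the task types. The term $r$ is a sum over types whenever their score spaces are linearly independent. Fast identification of the type does not reduce it.

### 3.3 Depth: Two Layers Suffice

**Theorem 3.4 (Two layers).** For every regular mixture:

1. Some sequence of two-layer uniform-attention predictors of width $3d+1$ and budget $L_k$ is Bayes-optimal.
2. Some sequence of two-layer additive predictors of size $(d+o(1))\log k$ is Bayes-optimal in probability.

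This is Le Cam's one-step method (van der Vaart, 1998, §5.7). The first layer locates the task, and the second pools the score at that location.

The construction in part 2 also runs in one pass, using the first $\lceil\log k\rceil$ examples in place of the first layer. An order-sensitive recurrent predictor therefore needs only $k^{d+o(1)}$ states. When $r=\infty$, no commutative pooling with polynomially many states matches it, although the target is symmetric.

### 3.4 Finite Context Length

The preceding results fix the mixture and let $k$ grow. The next is uniform in all parameters. In the *sinusoid mixture*, $x$ is uniform on $[0,1]$, the type $j$ is uniform on $\{1,\dots,T\}$, the phase $\theta$ is uniform on the circle, and
$$f_{j,\theta}(x)=\cos(2\pi jx+\theta).$$

**Theorem 3.5 (Finite-sample separation).** There are absolute constants $c,C>0$ such that the following hold for the sinusoid mixture, for all $T\ge1$, $k\ge2$ and $b\ge1$.

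1. Every query-dependent pooling predictor of size at most $b$ satisfies
$$R_k(M)\ge c\left(\frac1k+\frac{1}{b\,(k/T+e^{C\sqrt{\log k}})}\right).$$
2. If $k\ge C\log(kT)$ and $b\ge C\log^2(kT)$, some additive predictor of size at most $b$ satisfies
$$R_k(M)\le C\left(\frac1k+\frac{\log(kT)}{b\,(k/T+1)}\right).$$
3. If $k\ge C\log(kT)$, some two-layer additive predictor of size at most $C\log^2(kT)$ has risk at most $C/k$. In particular $\mathrm{PV}_k\asymp1/k$.

*Proof Idea.* We bound the Fisher information of the state under each task by a quantity computed under one common law. Under that law the $T$ families have nearly orthogonal scores, so they must share the available memory.

By Proposition 2.5, a softmax layer with polynomial budget needs width at least $\min(T,k)/k^{o(1)}$ to come within a constant factor of the Bayes risk. This holds even though $O(\log T)$ examples identify the type. Up to subpolynomial factors, one layer can do no better than to keep one statistic per type or to store the prompt.

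## 4 Examples

**Linear regression.** Let $f_\theta(x)=\theta^\top x$, with $\theta$ in a ball and $x$ uniform on a cube in $\mathbb R^d$. The scores span the functions $x_ay$ and $x_ax_{a'}$, so $r=d(d+3)/2$. The optimal size of a sum is $\frac{d(d+5)}4\log k$ to first order. With two layers, $(d+o(1))\log k$ suffices.

**Many types.** In the sinusoid mixture, type $j$ contributes $y\cos2\pi jx$, $y\sin2\pi jx$, $\cos4\pi jx$ and $\sin4\pi jx$. So $r=4T$, and the optimal size is $(2T+\frac12)\log k$ to first order.

**One neuron.** Let $f_\theta(x)=\tanh(\theta x)$, with $\theta\in[1,2]$ and $x$ uniform on $[-1,1]$. These functions are linearly independent, because their complex poles nearest the origin differ. Hence $r=\infty$. No single attention layer of bounded width and polynomial budget is Bayes-optimal, but two layers of total width four are.

**Power laws.** Let $f_\theta(x)=F(x-\theta)$, with $x$ and $\theta$ uniform on the $d$-torus. Take $\hat F_n=|n|^{-s-1-d/2}$ for $n\ne0$, where $s>1+d/2$. The matrix $\Sigma_\theta=\Sigma$ is constant, and $K$ commutes with translations. Its eigenvalue at frequency $n$ is
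$$4\pi^2\,n^\top\Sigma^{-1}n\,\Big(\tfrac13|\hat F_n|^2+\tfrac14|\widehat{(F^2)}_n|^2\Big)\asymp|n|^{-2s-d}.$$
For $m>2d+1$ and $k\to\infty$, the optimal Bayes Gap is therefore of order $m^{-2s/d}/k$.

## 5 Conclusion

The symmetry of the Bayes predictor does not make pooling free. The score spectrum determines the Bayes Gap at each width, and its rank, together with the task dimension, determines the memory of a Bayes-optimal sum.

**Practical implications.** A one-layer model that is to remain Bayes-optimal needs more width as new, linearly independent task types are added. A second pooling layer removes this dependence, whereas softmax weights in a single layer do not in general. The effect is best measured by the ratio of the Bayes Gap to the Posterior Variance, since both vanish with $k$.

**Limitations and Future Work.** The upper bounds are existence results and say nothing about training. Theorems 3.1, 3.3 and 3.4 are asymptotic, and the context length at which they apply may depend on the mixture. The exact exponent is proved for groups and for convergence in probability. For general monoids it lies between $r/2$ and $(r+d)/2$. We assume Gaussian noise and identifiable parametric families, which excludes nested types.

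## References

- Barnes, L. P., Han, Y., Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*.
- Bercu, B., Touati, A. (2008). Exponential inequalities for self-normalized martingales with applications. *Ann. Appl. Probab.*
- Braverman, M., Garg, S., Woodruff, D. (2020). The coin problem with applications to data streams. *FOCS*.
- Carrasco, M., Florens, J.-P. (2014). On the asymptotic efficiency of GMM. *Econometric Theory*.
- Darmois, G. (1935). Sur les lois de probabilité à estimation exhaustive. *C. R. Acad. Sci. Paris*.
- Demmel, J., Nguyen, H. D. (2015). Parallel reproducible summation. *IEEE Trans. Computers*.
- Feldman, J., Muthukrishnan, S., Sidiropoulos, A., Stein, C., Svitkina, Z. (2010). On distributing symmetric streaming computations. *ACM Trans. Algorithms*.
- Garnelo, M., et al. (2018). Conditional neural processes. *ICML*.
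- Gill, R., Levit, B. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*.
- Hansen, L. P. (1982). Large sample properties of generalized method of moments estimators. *Econometrica*.
- Hayashi, M., Tan, V. (2018). Minimum rates of approximate sufficient statistics. *IEEE Trans. Inf. Theory*.
- Huggins, J., Adams, R., Broderick, T. (2017). PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference. *NeurIPS*.
- Koopman, B. O. (1936). On distributions admitting a sufficient statistic. *Trans. AMS*.
- Ma, T., Wang, T., Samworth, R. (2025). Optimal in-context adaptivity and distributional robustness of Transformers. arXiv:2510.23254.
- Peng, B., Narayanan, S., Papadimitriou, C. (2024). On limitations of the Transformer architecture. *COLM*.
- Pitman, E. J. G. (1936). Sufficient statistics and intrinsic accuracy. *Proc. Cambridge Philos. Soc.*
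- Sanford, C., Hsu, D., Telgarsky, M. (2024). One-layer transformers fail to solve the induction heads task. Preprint.
- Syed, A., Nambiar, A., Siegel, J. (2026). Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377.
- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- van der Vaart, A. (1998). *Asymptotic Statistics*. Cambridge University Press.
- Wagstaff, E., et al. (2019). On the limitations of representing functions on sets. *ICML*.
- Wakayama, T., Suzuki, T. (2025). In-context learning is provably Bayesian inference: a generalization theory for meta-learning. arXiv:2510.10981.
- Wehenkel, A., Kagan, M., Heinrich, L., Pollard, C. (2026). It just takes two: scaling amortized inference to large sets. arXiv:2605.07972.
- Xie, S. M., Raghunathan, A., Liang, P., Ma, T. (2022). An explanation of in-context learning as implicit Bayesian inference. *ICLR*.
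- Young, R. (2026). Characterizing the representational capacity of neural processes. arXiv:2605.24210.
- Zaheer, M., et al. (2017). Deep Sets. *NeurIPS*.

# Appendix

## A Technical Lemmas

Let $\mathsf n$ be the standard normal density and $\eta=2\,\mathsf n(B+1)$. Then $P_\theta\ge\eta\nu$ for every $\theta$. Capital letters $Z_1,Z_2,\dots$ denote i.i.d. examples from a reference law, which is $\nu$ unless stated otherwise. We put $S_j=\phi(Z_1)\oplus\dots\oplus\phi(Z_j)$, with $S_0$ the identity. The symbol $S$ denotes the state of the actual prompt.

**Lemma A.1 (Pilot estimate).** There is a feature $u(x,y)=y\,h(x)\in\mathbb R^{2d+1}$, with $h$ bounded, and a map $\hat\theta:\mathbb R^{2d+1}\to\Theta$ such that $\hat\theta(P_\theta u)=\theta$ for all $\theta$. The map is Lipschitz on a neighborhood $\mathcal N$ of $\{P_\theta u:\theta\in\Theta\}$. For every $q\ge1$, uniformly in $\theta$,
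$$\mathbb E_\theta\operatorname{dist}(\hat\theta(\mathbb P_ku),\theta)^q=O(k^{-q/2}),\qquad \Pr\nolimits_\theta(\mathbb P_ku\notin\mathcal N)=O(k^{-q}).$$

**Lemma A.2 (Expansion of the Bayes predictor).**
$$\mathbb E\big(M_{\mathrm{Bayes}}-f_\theta(x)-\mathbb P_kg_{\theta,x}\big)^2=o(1/k).$$
Consequently $k\,\mathrm{PV}_k\to\mathbb E\,d_I$.

**Lemma A.3 (Planted sub-prompt).** Let $n=\lfloor\eta k/2\rfloor$ and $p_k=\Pr(\mathrm{Bin}(k,\eta)\ge n)$, so $p_k\to1$. For every $\theta$, all real functions $g,h$, and every loss $\mathcal L\ge0$,
$$\mathbb E_\theta\,\mathcal L\Big(h(S)-\sum_{t\le k}g(z_t)\Big)\ge p_k\inf_{h'}\mathbb E\,\mathcal L\Big(h'(S_n)-\sum_{t\le n}g(Z_t)\Big).$$
If $\mathcal S$ is a group, the entropy of $S$ under $P_\theta$ is at least $p_k\max_{j\le n}H(S_j)$.

**Lemma A.4 (Entropy across scales).** Let $G$ be a bounded $\mathbb R^q$-valued function with mean zero and identity covariance under $\nu$. There is a constant $C_G$ such that, for every $n$, every commutative monoid and every encoder,
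$$\max_{j\le n}H(S_j)\ge\frac J2\log n-C_G,\qquad\text{where } J=\frac1n\,\mathbb E\Big\|\mathbb E\Big[\sum_{t\le n}G(Z_t)\Bigm|S_n\Big]\Big\|^2.$$

**Lemma A.5 (Decoding from one score).** There is an additive summary of size $O(\log\log k)$, and an estimate $\tilde\theta$ computed from it, with the following property. From $\tilde\theta$ and any $\Psi=\sum_t\psi_{\tilde\theta}(z_t)+o_P(\sqrt k)$, one can compute a predictor that is Bayes-optimal in probability.

**Lemma A.6 (Change of base measure).** Let $\nu'$ be a probability measure with $P_\theta\ge\eta'\nu'$ and $P_\theta\ll\nu'$. Let $\psi\in L^2(P_\theta)$ be centered, and suppose $\gamma=\psi\,dP_\theta/d\nu'$ lies in $L^2(\nu')$. With $Z_t\sim\nu'$ and an independent $N\sim\mathrm{Bin}(k,\eta')$,
$$\mathbb E_\theta\Big(\mathbb E_\theta\Big[\sum_{t\le k}\psi(z_t)\Bigm|S\Big]\Big)^2\le\frac1{\eta'^2}\,\mathbb E\Big(\mathbb E\Big[\sum_{t\le N}\gamma(Z_t)\Bigm|N,S_N\Big]\Big)^2.$$

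**Lemma A.7 (Information in a finite state).** Under any reference law, let $G$ be centered with values in a separable Hilbert space. Suppose $\|\mathbb E\,G\otimes G\|\le\lambda$, $\mathbb E\|G\|^8\le C_0$ and $\Pr(\|G\|^2>\kappa)\le k^{-13}$, where $\kappa\ge1$. Put $\Lambda=2k\lambda+\kappa\log(3k^{13})$. If $n\le k$ and $S_n$ takes at most $e^b$ values, then
$$\mathbb E\Big\|\mathbb E\Big[\sum_{t\le n}G(Z_t)\Bigm|S_n\Big]\Big\|^2\le4\Lambda b+C,$$
where $C$ depends only on $C_0$.

## B Proofs of the Main Results

### Proof of Proposition 2.5

We use binned accumulators, as in reproducible summation (Demmel and Nguyen, 2015). Fix one coordinate, with logit $a$ and value $v$. Let $\delta=c/(kL\sqrt m)$ and $\Delta=\log(k/\delta)$. Give each example the level $l=\lfloor a/\Delta\rfloor$ and the weight $w=e^{a-\Delta l}\in[1,e^\Delta)$. Round $w$ and $wv$ to multiples of $\delta$.

The state records the largest level seen, and the two rounded sums at that level and at the level below. To merge two states, take the larger top level, add the entries of equal level, and discard all but the top two levels. Store the sums modulo an integer of order $ke^\Delta/\delta$, large enough to prevent overflow. With an empty state as identity, this is a commutative monoid of size $O(\log(kmL))$.

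The discarded examples have relative weight at most $ke^{-\Delta}=\delta$. Since $w\ge1$, rounding changes the numerator and the denominator by at most $\delta$ times the denominator. So the state determines $A_j$ within $O(\delta)$. Take the product of these monoids over $j\le m$, and choose $c$ small. ∎

### Proof of Theorem 3.1

**Step 1 (entropy budget).** We first reduce to pooling predictors that satisfy
$$\max_{j\le k}H(S_j)\le(m/2+o(1))\log k.\tag{1}$$
For pooling predictors of the stated size this is immediate.

For uniform attention, round each feature at random and without bias to a multiple of $\delta=1/(L_k\log k)$. This changes the output by at most $m/(k\log^2k)$ in mean square. In units of $\delta$, the state is a sum of integer vectors, which we regard as lying in a large finite group. Each coordinate of $S_j$ has variance at most $4k/\delta^2=k^{1+o(1)}$. An integer variable of variance $V$ has entropy at most $\frac12\log(2\pi e(V+1))$. This gives (1).

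**Step 2 (lower bound).** Let $n=\lfloor\eta k/2\rfloor$. For centered $g$, define
$$Q_n(g)=\frac1n\,\mathbb E\operatorname{Var}\Big(\sum_{t\le n}g(Z_t)\Bigm|S_n\Big).$$
This is a quadratic form on $\mathcal H$ with $0\le Q_n(g)\le\|g\|^2$. Lemma A.3 with squared loss gives
$$k\,\mathbb E\big(M-f_\theta(x)-\mathbb P_kg_{\theta,x}\big)^2\ge\frac{p_kn}{k}\,\mathbb E\,Q_n(g_{\theta,x})=\frac{p_kn}{k}\sum_j\lambda_jQ_n(e_j).\tag{2}$$
By Lemma A.2, the left side has the same lower limit as $k\,\mathrm{BG}_k(M)$.

Fix a finite $q\le r$. Lemma A.4 with $G=(e_1,\dots,e_q)$, together with (1), gives
$$\sum_{j\le q}\big(1-Q_n(e_j)\big)\le m+o(1).$$
Each summand lies in $[0,1]$, and the $\lambda_j$ decrease. Hence
$$\sum_{j\le q}\lambda_jQ_n(e_j)\ge\sum_{m<j\le q}\lambda_j-o(1).$$
Letting $k\to\infty$ and then $q\to r$ proves the lower bound with $c=\eta/2$. For a query-dependent encoder, apply the argument at each fixed $x$, with $K_x$ in place of $K$, and use Fatou's lemma.

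**Step 3 (construction).** We may assume $m\le r$. Pool $u$ from Lemma A.1 and $e=(e_1,\dots,e_m)$. Let $\beta(\theta,x)=(\langle g_{\theta,x},e_j\rangle)_{j\le m}$, which is bounded and Lipschitz in $\theta$. With $\hat\theta=\hat\theta(\mathbb P_ku)$, put
$$M=f_{\hat\theta}(x)+\beta(\hat\theta,x)\cdot(\mathbb P_k-P_{\hat\theta})e .$$

To meet Definition 2.3, clip the labels at $\pm\log k$ and scale the features into $[-1,1]$. Where $\mathbb P_ku\in\mathcal N$, the decoder is $O(\log^2k)$-Lipschitz in the scaled features. Extend it by McShane's theorem and clip its output to $[-B,B]$. The label clipping and the extension matter only on an event of probability $o(1/k)$. The output clipping can only reduce the Bayes Gap. So it suffices to analyze $M$ as displayed.

**Step 4 (upper bound).** Write $g=g_{\theta,x}$ and $w=g-\beta(\theta,x)\cdot e$, so that $\mathbb E\|w\|_{\mathcal H}^2=\tau(m)$. By Lemma A.1, replacing $\beta(\hat\theta,x)$ by $\beta(\theta,x)$ changes $M$ by $O(1/k)$ in $L^2$. Taylor's formula gives
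$$P_{\hat\theta}g=f_{\hat\theta}(x)-f_\theta(x)+O\big(\operatorname{dist}(\hat\theta,\theta)^2\big).$$
This also holds across types, because all its terms are bounded. Therefore
$$M=f_\theta(x)+\mathbb P_kg-(\mathbb P_k-P_\theta)w-(P_\theta-P_{\hat\theta})w+O_{L^2}(1/k).$$

Write $w(x',y)=w_1(x')y+w_0(x')$. Then $\|w\|^2_{\mathcal H}=\frac13\mathbb Ew_1^2+\operatorname{Var}w_0$. It follows that
$$\operatorname{Var}_{P_\theta}w\le C\|w\|_{\mathcal H}^2,\qquad |(P_\theta-P_{\hat\theta})w|=\Big|\int w_1(f_\theta-f_{\hat\theta})\,dP_X\Big|\le C\|w\|_{\mathcal H}\operatorname{dist}(\hat\theta,\theta).$$
So both error terms have mean square at most $C\tau(m)/k$, with $C$ independent of $m$. Lemma A.2 completes the proof. ∎

### Proof of Corollary 3.2

If the tasks span a finite-dimensional space $F$, the scores lie in the span of $yF$ and $F\cdot F$. So (b) implies (a). Conversely, the coefficient of $y$ in $\psi_\theta$ is $\nabla f_\theta$. Integrating it along paths in each $\Theta_i$ shows that (a) implies (b).

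Theorem 3.1 with $m=r$ shows that (a) implies (c), which implies (d). Proposition 2.5 shows that (d) implies (e).

Assume (e). Theorem 3.1 gives $\tau_{\mathrm q}(m)=0$ for some $m$. So for almost every $x$, the range of $K_x$ has dimension at most $m$. By continuity, this range contains $g_{\theta,x}$ for every $\theta$. Since $\Sigma_\theta$ is invertible, the gradients $\nabla f_\theta(x)$ at finitely many such queries span the tangent space at $\theta$. The same queries work in a neighborhood of $\theta$. By compactness, finitely many queries work on all of $\Theta$. Every score lies in the sum of the corresponding ranges, so $r<\infty$. ∎

### Proof of Theorem 3.3

**Step 1 (every score is retained).** Let the predictors be Bayes-optimal in probability. Put $W=n^{-1/2}\sum_{t\le n}(g_{\theta,x}(Z_t)-\nu g_{\theta,x})$. Lemma A.2, and Lemma A.3 with $\mathcal L(a)=\min(1,a^2/k)$, give
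$$\epsilon_k:=\mathbb E_{\theta,x}\inf_h\mathbb E\min\{1,(h(S_n)-W)^2\}\to0.$$
The fourth moments of $W$ are uniformly bounded. Clipping $h$ and $W$ at $\pm a$, for $a\ge1$, therefore gives
$$\mathbb E\,Q_n(g_{\theta,x})\le8a^2\epsilon_k+C/a^2.$$
Hence $\sum_j\lambda_jQ_n(e_j)\to0$, and $Q_n(e_j)\to0$ whenever $\lambda_j>0$. For every finite $q\le r$, Lemma A.4 now yields
$$\max_{j\le n}H(S_j)\ge(q/2-o(1))\log k.\tag{3}$$
This proves the bound for monoids.

**Step 2 (the task is retained).** Suppose $\mathcal S$ is a group. Fix an interior point $\theta_0$ of a type of dimension $d$, and draw $d$ independent queries $x^1,\dots,x^d$. Since $\Sigma_{\theta_0}$ is invertible, there is $c_0>0$ such that, with positive probability, the matrix of gradients $\nabla f_{\theta_0}(x^a)$ has least singular value at least $c_0$. On that event, $\theta\mapsto(f_\theta(x^a))_{a\le d}$ is uniformly bi-Lipschitz on a fixed small ball around $\theta_0$.

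Condition on that event and on $\theta$ lying in the ball. The queries remain independent of $(\theta,S)$. With probability tending to one,
$$|\rho(S,x^a)-f_\theta(x^a)|\le k^{-1/2}\log k\quad\text{for all }a\le d.$$
If $\theta$ were independent of $S$, this would have probability $O((k^{-1/2}\log k)^d)$, because the prior density is bounded. Data processing for relative entropy gives $I(\theta;S)\ge(d/2-o(1))\log k$.

By Lemma A.3 and (3), $H(S\mid\theta)\ge(q/2-o(1))\log k$. Since $b_k\ge I(\theta;S)+H(S\mid\theta)$, the lower bound follows.

**Step 3 (attainment).** Let $r<\infty$, $e=(e_1,\dots,e_r)$ and $\delta=1/\log k$. Round each $e(z_t)/\delta$ at random and without bias to $\mathbb Z^r$, and let $V$ be the sum. Then $\delta V=\sum_te(z_t)+o_P(\sqrt k)$. With probability tending to one, $V$ lies in
$$\mathcal T=\{v\in\mathbb Z^r:\ \|\delta v-kP_{\theta'}e\|\le\sqrt k\log k\ \text{ for some }\theta'\in\Theta\}.$$
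The map $\theta'\mapsto P_{\theta'}e$ is Lipschitz. Covering $\Theta$ by $O(k^{d/2})$ balls of radius $k^{-1/2}$ gives
$$|\mathcal T|=O\big(k^{(r+d)/2}\log^{2r}k\big).$$

Choose a prime $\mathsf p\asymp k^{(r+d)/2}\log^{2r+1}k$. Points of $\mathcal T$ have coordinates of order at most $k\log k$, so for large $k$ they are distinct modulo $\mathsf p$. For uniform $a\in\mathbb F_{\mathsf p}^r$, the probability that some $v\in\mathcal T\setminus\{V\}$ has $a\cdot v=a\cdot V$ is at most $|\mathcal T|/\mathsf p+o(1)=o(1)$. Fix an $a$ that does at least as well as this average.

The residue $a\cdot V$ is additive over the examples, and it determines $V$ with probability tending to one. Append the summary of Lemma A.5. Each coordinate of $\psi_{\tilde\theta}$ is a known affine function of $e$. So $V$ determines $\sum_t\psi_{\tilde\theta}(z_t)$ up to $o_P(\sqrt k)$, and Lemma A.5 applies. ∎

### Proof of Theorem 3.4

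For part 1, pool $u$ in the first layer and $\psi_{\hat\theta}$ in the second. Output
$$M=f_{\hat\theta}(x)+\nabla f_{\hat\theta}(x)^\top\Sigma_{\hat\theta}^{-1}\mathbb P_k\psi_{\hat\theta}.$$
Clip, scale and extend as in Step 3 of the proof of Theorem 3.1. By Lemma A.1, $\hat\theta$ has the wrong type with probability $o(1/k)$.

Let $\zeta_k=\sup_{\theta'}\|(\mathbb P_k-P_\theta)\nabla\psi_{\theta'}\|$. The uniform law of large numbers and the envelope $C(1+|y|)$ give $\zeta_k\to0$ in $L^4$. Also $P_\theta\nabla\psi_{\theta'}=-\Sigma_\theta+O(\operatorname{dist}(\theta',\theta))$ within a type. So when the type is correct, with $D=\operatorname{dist}(\hat\theta,\theta)$,
$$\mathbb P_k\psi_{\hat\theta}=\mathbb P_k\psi_\theta-\Sigma_\theta(\hat\theta-\theta)+O(\zeta_kD+D^2).$$
Substitution and Lemma A.1 give $M=f_\theta(x)+\mathbb P_kg_{\theta,x}+o_{L^2}(k^{-1/2})$. Now apply Lemma A.2.

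For part 2, use the summary of Lemma A.5 as the first layer. In the second layer, round $(\log k)\,\psi_{\tilde\theta}(z_t)$ at random and without bias to an integer vector, and sum modulo $\lceil k\log^2k\rceil$. The integer sums are $O_P(k\log k)$, so they are recovered with probability tending to one. Lemma A.5 applies. ∎

### Proof of Theorem 3.5

**Step 1 (risk and Fisher information).** Fix the query $x$, which fixes the encoder. Let $p_{j,\theta}$ be the mass function of $S$. Its Fisher information for the phase is
$$\mathcal I(j,\theta)=\mathbb E_{j,\theta}\Big(\mathbb E_{j,\theta}\Big[\sum_t\psi_{j,\theta}(z_t)\Bigm|S\Big]\Big)^2\le k/2.$$
We use the van Trees argument (Gill and Levit, 1995). Write $f=f_{j,\theta}(x)$, with primes for derivatives in $\theta$. Integration by parts on the circle gives
$$\mathbb E\big[(M-f)\big(f''+f'\,\partial_\theta\log p_{j,\theta}(S)\big)\big]=\mathbb E f'^2=\tfrac12 .$$
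The second factor has mean square at most $\frac12+\mathbb E\,\mathcal I$. By Cauchy–Schwarz,
$$\mathbb E(M-f)^2\ge\frac{1}{2+4\,\mathbb E\,\mathcal I}.\tag{4}$$

**Step 2 (a common reference law).** Let $\nu'=P_X\otimes\nu_0$, where $\nu_0(y)=\mathsf n(|y|+1)/\eta'$ and $\eta'$ is the normalizing constant. Then $P_{j,\theta}\ge\eta'\nu'$. The function in Lemma A.6 is
$$\gamma_{j,\theta}(x',y)=\Gamma(2\pi jx'+\theta,y),\qquad \Gamma(s,y)=\frac{\partial_s\mathsf n(y-\cos s)}{\nu_0(y)}.$$
It satisfies $|\Gamma|\le Ce^{3|y|}$. Regard $G(z)=(\gamma_{j,\theta}(z))_{j,\theta}$ as an element of $L^2$ of the prior. Since $\nu_0(|y|>a)\le e^{-a^2/2}$, the moment and tail conditions of Lemma A.7 hold with an absolute $C_0$ and $\kappa=e^{C\sqrt{\log k}}$.

To bound $\lambda$, expand $\Gamma(s,y)=\sum_{l\ne0}\Gamma_l(y)e^{\mathrm ils}$. There is no constant term, because $\Gamma$ is a derivative in $s$. For $h\in L^2(\nu')$ with Fourier coefficients $h_l(y)$, Parseval's identity in $\theta$ gives
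$$\mathbb E_{j,\theta}\langle h,\gamma_{j,\theta}\rangle^2\le\frac1T\sum_{j\le T}\sum_{l\neq0}\|\Gamma_l\|^2\|h_{lj}\|^2\le\frac CT\|h\|^2 .$$
The last step uses that $j\mapsto lj$ is injective for each $l\neq0$. An operator and its adjoint have the same norm, so we may take $\lambda=C/T$.

Average Lemma A.6 over the prior, and apply Lemma A.7 conditionally on $N$. This gives
$$\mathbb E\,\mathcal I\le Cb\,\big(k/T+e^{C\sqrt{\log k}}\big).$$
Together with $\mathcal I\le k/2$ and (4), this proves part 1.

**Step 3 (storing examples).** In this step and the next, clip labels at $\pm k$, round stored numbers to precision $(kT)^{-2}$, and clip predictions to $[-1,1]$. Each accumulated number then has size $O(\log(kT))$, and the effect on the risk bounds is $O(1/k)$.

Take $n$ slots, with $C\log(kT)\le n\le k$. Send each example to at most one slot, choosing each slot with probability $1/k$. A slot accumulates its count, its inputs and its labels. A slot of count one reveals an example.

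By Chernoff's bound, between $n/2$ and $2n$ examples are assigned, except with probability $2e^{-cn}$. Given that number, the expected number of slots of count one is at least a constant times $n$. By bounded differences, at least $cn$ examples are revealed, except with probability $3e^{-cn}$. The selection is independent of the data.

For $l\in\{1,\dots,T\}$, the statistic $\chi_l=2ye^{-2\pi\mathrm ilx'}$ is sub-Gaussian with mean $e^{\mathrm i\theta}\mathbf 1\{l=j\}$. Let $\bar\chi_l$ be its average over the revealed examples. The index $\hat\jmath$ that maximizes $|\bar\chi_l|$ equals $j$, except with probability $CTe^{-cn}\le1/k$. The prediction $\operatorname{Re}(\bar\chi_{\hat\jmath}e^{2\pi\mathrm i\hat\jmath x})$ has risk $O(1/n)$, and the size is $O(n\log(kT))$.

**Step 4 (sharing features).** Partition the frequencies into at most $m$ groups of size at most $\lceil T/m\rceil$. For each group, pool the sum of its $\chi_l$ over the whole prompt. For the group that contains $j$, this feature has mean $e^{\mathrm i\theta}$. Its second moment is at most $8\lceil T/m\rceil$, because $\mathbb E[y^2\mid x']\le2$.

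Find $\hat\jmath$ by Step 3 with $n\asymp\log(kT)$, and estimate $e^{\mathrm i\theta}$ by the pooled feature of its group. The risk is $O(\lceil T/m\rceil/k)$, and the size is $O(m\log(kT)+\log^2(kT))$.

Part 2 follows by taking $m\asymp b/\log(kT)$ here, or $n\asymp\min\{k,b/\log(kT)\}$ in Step 3, whichever is better. For part 3, find $\hat\jmath$ in the first layer and pool $\chi_{\hat\jmath}$ in the second. ∎

## C Proofs of the Technical Lemmas

### Proof of Lemma A.1

Consider the normalized secants $(f_\theta-f_{\theta'})/\operatorname{dist}(\theta,\theta')$. By compactness and Taylor's formula, every sequence of them has a subsequence that converges in $L^2(P_X)$. The limit is a secant or a derivative in a unit direction, and it is nonzero by Assumption 2.2. So their closure is compact and avoids zero. Hence finitely many bounded functions $h_a$ make $\theta\mapsto(\int f_\theta h_a\,dP_X)_a$ bi-Lipschitz.

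The secants and unit tangents of this map form $C^1$ families of nonzero vectors, of dimension at most $2d$. By Whitney's projection argument, a generic linear map to $\mathbb R^{2d+1}$ annihilates none of them. Composing with it gives $h$ such that $\mu(\theta)=P_\theta u$ is $C^2$ and bi-Lipschitz.

Suppose $\|v-\mu(\theta)\|\le t_0$. Every minimizer of $\theta'\mapsto\|\mu(\theta')-v\|^2$ lies within $Ct_0$ of $\theta$. On that ball the Hessian is $2(\nabla\mu)^\top\nabla\mu+O(t_0)$, so the objective is uniformly strongly convex if $t_0$ is small. Its gradient is Lipschitz in $v$. The minimizer $\hat\theta(v)$ is therefore unique and Lipschitz on a small tube $\mathcal N$ around $\mu(\Theta)$. Set $\hat\theta$ to a constant outside $\mathcal N$. The two bounds follow from $\mathbb E_\theta\|\mathbb P_ku-\mu(\theta)\|^q=O(k^{-q/2})$. ∎

### Proof of Lemma A.2

This is the usual Laplace expansion (van der Vaart, 1998, Chapter 10). Fix an interior $\theta$, and let $W=\sqrt k\,\mathbb P_k\psi_\theta$, which is tight. Apply the uniform law of large numbers to the log-likelihood and its Hessian. For a small ball around $\theta$, the following hold with probability tending to one.

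- Outside the ball, including on the other types, the likelihood ratio to $\theta$ is at most $e^{-ck}$.
- Inside the ball, its logarithm at $\theta+s/\sqrt k$ is at most $s\cdot W-c\|s\|^2$.

Uniformly for bounded $s$, that logarithm equals $s\cdot W-\frac12s^\top\Sigma_\theta s+o_P(1)$. So the posterior mass outside the ball is exponentially small. By dominated convergence, inside the ball $s$ has posterior mean $\Sigma_\theta^{-1}W+o_P(1)$ and second moment $O_P(1)$. Taylor's formula gives
$$\sqrt k\,\big(M_{\mathrm{Bayes}}-f_\theta(x)-\mathbb P_kg_{\theta,x}\big)\to0\quad\text{in probability.}$$

Conditional Jensen and Lemma A.1 give
$$\|M_{\mathrm{Bayes}}-f_{\hat\theta}(x)\|_4\le\|f_\theta(x)-f_{\hat\theta}(x)\|_4=O(k^{-1/2}).$$
Also $\|\mathbb P_kg_{\theta,x}\|_4=O(k^{-1/2})$. So the convergence holds in $L^2$ under the joint law. Finally, $\mathbb E_xP_\theta g_{\theta,x}^2=d_i$ for $\theta\in\Theta_i$. ∎

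### Proof of Lemma A.3

Write $P_\theta=\eta\nu+(1-\eta)P'_\theta$. Generate the prompt by marking each index independently with probability $\eta$. Draw the marked examples from $\nu$ and the others from $P_\theta'$.

With probability $p_k$ there are at least $n$ marks. On that event, condition on the marks and on all examples other than the first $n$ marked ones. Those $n$ examples are i.i.d. from $\nu$. By commutativity, $S=S_n\oplus s$ for a fixed $s$. The two sums of $g$ differ by a constant. This proves the first claim.

In a group, adding a fixed element is a bijection, so the conditional entropy of $S$ is $H(S_n)$. For the same reason, $H(S_n)\ge H(S_j)$ for $j\le n$. ∎

### Proof of Lemma A.4

For $0\le a<j\le n$, let
$$U_{a,j}=\mathbb E[G(Z_{a+1})\mid S_a,S_j],\qquad v_{a,j}=\mathbb E\|U_{a,j}\|^2.$$
By commutativity, $(j-a)U_{a,j}$ is the conditional mean of the block sum $\sum_{a<t\le j}G(Z_t)$ given $(S_a,S_j)$. Jensen's inequality therefore gives
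$$(j-a)^2v_{a,j}\le q(j-a),\qquad \mathbb E\|U_{a,j}\|^3\le C(j-a)^{-3/2}.\tag{5}$$
Constants in this proof depend only on $G$.

**Step 1 (every scale retains the signal).** Take a partition $0=t_0<t_1<\dots<t_p=n$. Fixing the states at these times imposes one separate constraint on each block. So the conditional mean of the total sum, given all these states, is
$$\sum_i(t_i-t_{i-1})U_{t_{i-1},t_i}.$$
The $i$-th term has mean zero given $Z_1,\dots,Z_{t_{i-1}}$, so the terms are orthogonal. The states include $S_n$. Hence
$$\sum_i(t_i-t_{i-1})^2v_{t_{i-1},t_i}\ge nJ.$$

Fix $l\le n$, and cut at all times in one residue class modulo $l$. By (5), the incomplete blocks at the two ends contribute at most $2ql$. Summing over the $l$ residue classes and dividing by $l^2$ gives
$$\sum_{j=l}^nv_{j-l,j}\ge\frac{nJ}{l}-2q.\tag{6}$$

**Step 2 (each scale costs entropy).** The chain rule and the independence of the examples give
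$$H(S_j)\ge\sum_{a<j}I(Z_{a+1};S_j\mid Z_{1:a})=\sum_{a<j}I(Z_{a+1};S_j,Z_{1:a})\ge\sum_{a<j}I(Z_{a+1};S_a,S_j).$$
If $G$ has mean $w$ under a law $\mu\ll\nu$, the variational formula for relative entropy and the boundedness of $G$ give
$$\mathrm{KL}(\mu\,\|\,\nu)\ge\|w\|^2-\log\int e^{w\cdot G}d\nu\ge\tfrac12\|w\|^2-C\|w\|^3.$$
Apply this to the conditional law of $Z_{a+1}$, and use (5):
$$I(Z_{a+1};S_a,S_j)\ge\tfrac12v_{a,j}-C(j-a)^{-3/2}.$$
The error terms are summable in $j-a$. Averaging over $j$ and using (6),
$$\frac1n\sum_{j\le n}H(S_j)\ge\frac J2\sum_{l\le n}\frac1l-q-C\ge\frac J2\log n-C_G.\qquad∎$$

### Proof of Lemma A.5

Keep each example with probability $(\log k)/k$. Over the kept examples, pool the count and the feature $u$, clipped at $\pm\log k$ and rounded to multiples of $1/\log k$. Store the integer sums modulo $\lceil\log^4k\rceil$. With probability tending to one there is no overflow. Let $\tilde\theta$ be the map of Lemma A.1 applied to the resulting average. Then $\operatorname{dist}(\tilde\theta,\theta)\le\epsilon_k:=(\log k)^{-1/4}$ with probability tending to one.

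Fix an interior $\theta$. Given the kept examples, the others are i.i.d. from $P_\theta$, and the variance of $\psi_{\tilde\theta}-\psi_\theta$ tends to zero in probability. The kept examples contribute $O_P(\log k)$ to the sums. Hence
$$\Psi/k=P_\theta\psi_{\tilde\theta}+\mathbb P_k\psi_\theta+o_P(k^{-1/2}).$$

Let $\theta^*$ minimize $\|\Psi/k-P_{\theta'}\psi_{\tilde\theta}\|$ over $\theta'$ in a finite $1/k$-net of the ball of radius $2\epsilon_k$ around $\tilde\theta$. On that ball,
$$P_{\theta'}\psi_{\tilde\theta}-P_\theta\psi_{\tilde\theta}=(\Sigma_\theta+O(\epsilon_k))(\theta'-\theta).$$
The net point nearest to $\theta+\Sigma_\theta^{-1}\mathbb P_k\psi_\theta$ has objective $o_P(k^{-1/2})$. So $\theta^*$ does too, which forces
$$\theta^*-\theta=\Sigma_\theta^{-1}\mathbb P_k\psi_\theta+o_P(k^{-1/2}).$$
By Lemma A.2, $f_{\theta^*}(x)$ is Bayes-optimal in probability. ∎

### Proof of Lemma A.6

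Let $h(S)=\mathbb E_\theta[\sum_t\psi(z_t)\mid S]$ and $\mathcal I=\mathbb E_\theta h(S)^2$. Put
$$h_1(z)=\mathbb E_\theta\,h\big(\phi(z)\oplus\phi(z_2)\oplus\dots\oplus\phi(z_k)\big).$$
Generate the prompt with marks $\xi_t\sim\mathrm{Bernoulli}(\eta')$ as in Lemma A.3, drawing the marked examples from $\nu'$. Then
$$\mathcal I=k\int h_1\psi\,dP_\theta=k\int h_1\gamma\,d\nu'=\frac1{\eta'}\,\mathbb E\Big[h(S)\sum_t\xi_t\gamma(z_t)\Big].$$
Condition on the marks, the unmarked examples, and the pooled state of the marked examples. These determine $S$. The conditional mean of $\sum_t\xi_t\gamma(z_t)$ has the law of $U=\mathbb E[\sum_{t\le N}\gamma(Z_t)\mid N,S_N]$. Cauchy–Schwarz gives $\eta'\mathcal I\le\sqrt{\mathcal I\,\mathbb EU^2}$. ∎

### Proof of Lemma A.7

By projection and monotone convergence, we may assume that the Hilbert space is finite-dimensional. Write $G_t=G(Z_t)$, $Y=\sum_tG_tG_t^\top$ and $U=\mathbb E[\sum_tG_t\mid S_n]$.

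**Step 1 (empirical covariance).** We use the matrix Chernoff bound (Tropp, 2012, Lemmas 3.4 and 5.8): a sum $Y'$ of independent positive semidefinite matrices of norm at most $\kappa$ satisfies
$$\mathbb E\operatorname{tr}e^{Y'/\kappa}\le\operatorname{tr}e^{(e-1)\mathbb EY'/\kappa}.$$
Apply it to the sum of those terms of $Y$ with $\|G_t\|^2\le\kappa$. Subtract the dimension from both sides and use $e^a-1\le ae^a$. Since $\operatorname{tr}\mathbb EY'\le k\kappa$ and $\|\mathbb EY'\|\le k\lambda$,
$$\mathbb E\,e^{\|Y'\|/\kappa}\le3k\,e^{2k\lambda/\kappa}.$$
Markov's inequality and a union bound give $\Pr(\|Y\|>\Lambda)\le2k^{-12}$. The $L^4$ norms of $\|U\|$ and $\|Y\|$ are $O(k)$. Hölder's inequality then gives
$$\mathbb E\big[\|U\|^2\|Y\|\big]\le\Lambda\,\mathbb E\|U\|^2+C.\tag{7}$$

**Step 2 (self-normalization).** As in Bercu and Touati (2008), we use the inequality $e^{a-a^2/2}\le1+a+a^2/2$, valid for all real $a$. For each fixed vector $w$, it implies
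$$\mathbb E\exp\Big(\Big\langle w,\sum_tG_t\Big\rangle-\tfrac12\langle w,Yw\rangle-\tfrac12n\lambda\|w\|^2\Big)\le1.$$
The random vector $w=U/(2\Lambda)$ takes at most $e^b$ values. Sum the last inequality over these values and apply Jensen's inequality. The expected exponent at this random $w$ is then at most $b$. With (7) and $n\lambda\le\Lambda$,
$$\frac{\mathbb E\|U\|^2}{2\Lambda}\le b+\frac{2\Lambda\,\mathbb E\|U\|^2+C}{8\Lambda^2}.$$
Since $\Lambda\ge1$, rearranging proves the lemma. ∎
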